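# On the Kernel Estimation of the Elasticity Function: A Short Proof of Strong Uniform Consistency Away from the Origin

Claude

*Autonomous unpublished manuscript*

The elasticity of a lifetime distribution compares a relative change in accumulated probability with a relative change in time. Agbokou proposed a kernel estimator of the conditional elasticity $tf(t|x)/F(t|x)$ for independently right-censored data and stated an almost sure uniform rate equivalent to $(\log n/nh_n^2)^{1/2}+h_n^2$. This article gives a short, self-contained proof of that rate under weaker hypotheses. We need twice differentiable densities, compactly supported centered kernels of bounded variation, $h_n\to0$, and $nh_n^2/\log n\to\infty$. As in the original argument, the covariate ranges over a compact set, and its density, the probability of being at risk, and the cumulative hazard are bounded away from zero. The only probabilistic tools are Bernstein's inequality for a binomial variable and the Borel–Cantelli lemma. We also correct two points in the printed statement: its target contains an extra censoring factor, and its range includes the origin, near which uniform consistency can fail.

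## 1. Introduction

For a positive random variable with density $f$ and distribution function $F$, the elasticity is $e(t)=tf(t)/F(t)$, that is, $t$ times the reversed hazard rate (see Veres-Ferrer and Pavía [1]). Agbokou [2] estimates its conditional version from censored data by combining a weighted kernel density estimator with a cumulative hazard estimator of Beran's type. His main result, Theorem 6 of [2], is an almost sure uniform rate of convergence.

The proof in [2] expands the cumulative hazard estimator into a linear term and two remainders. It then refers to three other articles: Bordes and Gneyou [3] for the conditional empirical distributions, Sun [4] for the harder remainder, and Khardani et al. [5] for the whole density estimate.

Other treatments of such ingredients exist. Dabrowska [6] derives uniform rates for Beran's estimator from Stute's oscillation bounds for multivariate empirical processes. Ausset et al. [7] work with kernel classes of Vapnik–Chervonenkis type, and Chen [8] gives nonasymptotic bounds for covariates in metric spaces. For estimators with censoring weights, Maillot and Viallon [9] combine the empirical process method of Einmahl and Mason with a law of the iterated logarithm for the Kaplan–Meier estimator.

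Here all the ingredients come from one inequality, proved in two paragraphs. It holds simultaneously for all functions of bounded variation, including functions built from the sample. Each random denominator can therefore be left inside its sum, and the hazard, Kaplan–Meier, and density estimators are each handled by one substitution. No linear expansion, entropy bound, or outside result on censored data is needed.

The devices themselves are classical. Passing from an empirical distribution to a kernel of bounded variation goes back to Nadaraya [10], and localizing to small intervals goes back to Stute [11]. Dabrowska [6] is the closest use of these ideas under censoring. For indicator functions, our inequality is a case of the relative deviation inequality of Vapnik and Chervonenkis. Portier [12] recently sharpened that inequality, extended it to functions through their level sets, and applied it to kernel density estimation. Inserting an estimated function into a uniform bound is also standard. What we add is an arrangement in which these devices give the entire theorem.

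The statement printed in [2] needs two corrections, one to its range and one to its target. Remark 5 describes both and compares the two statements.

## 2. Statistical Inference on the Elasticity Function

### 2.1. Theoretical Study

We use the model of [2]. The lifetime $T\ge0$ and the real covariate $X$ have joint density $g(t,x)$, which vanishes for $t<0$. The censoring time $C\ge0$ is independent of $(T,X)$ and has a continuous distribution function $G=1-\bar G$. The uncensored case $G\equiv0$ is allowed. We observe independent copies $(X_i,Y_i,\delta_i)$ of $(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=1_{\{T\le C\}}$.

Write $f^X(x)=\int g(t,x)\,dt$ and $f(t|x)=g(t,x)/f^X(x)$. Let $F(t|x)$ and $L(t|x)$ be the conditional distribution functions of $T$ and $Y$. The cumulative hazard and the elasticity are

$$H(t|x)=-\log(1-F(t|x)),\qquad e(t|x)=\frac{tf(t|x)}{F(t|x)}.$$

We also need, for $t\ge0$,

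$$S(t)=P(Y>t)=\bar G(t)P(T>t),$$

$$R(t,x)=f^X(x)(1-L(t|x))=\bar G(t)\left(f^X(x)-\int_0^tg(y,x)\,dy\right).\tag{1}$$

Let $K$ and $N$ be kernels and $h=h_n$ a bandwidth. Put $K_h=h^{-1}K(\cdot/h)$ and $N_h=h^{-1}N(\cdot/h)$. The empirical versions of $S$ and $R$ are

$$S_n(t)=\frac1n\sum_{i=1}^n1_{\{Y_i>t\}},\qquad R_n(t,x)=\frac1n\sum_{i=1}^nK_h(x-X_i)1_{\{Y_i>t\}}.$$

Almost surely the $Y_i$ are positive and distinct. Thus $R_n(0,x)$ is the usual kernel estimator of $f^X(x)$, and the Kaplan–Meier estimator of $\bar G$ is, up to the largest observation,

$$\bar G_n(t)=\prod_{i:\,Y_i\le t,\ \delta_i=0}\left(1-\frac1{nS_n(Y_i)+1}\right).\tag{2}$$

The estimators (41), (43), and (45) of [2] take the form

$$H_n(t|x)=\frac1n\sum_{i=1}^nK_h(x-X_i)\,\delta_i\,\frac{1_{\{Y_i\le t\}}}{R_n(Y_i,x)},\tag{3}$$

$$f_n(t|x)=\frac1{R_n(0,x)}\cdot\frac1n\sum_{i=1}^nK_h(x-X_i)\,\delta_i\,\frac{N_h(t-Y_i)}{\bar G_n(Y_i)},\tag{4}$$

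$$e_n(t|x)=\frac{tf_n(t|x)}{F_n(t|x)},\qquad F_n=1-\exp(-H_n).\tag{5}$$

Terms with $\delta_i=0$ are zero. Our $f_n$ is denoted $f_n^\star$ in [2].

Finally, fix a set $\Delta\subset\mathbb R$ and numbers $\tau_x>0$ for $x\in\Delta$. The region written $I\times\Delta$ in [2] is

$$D=\{(t,x):x\in\Delta,\ 0\le t\le\tau_x\}.$$

#### 2.1.1. Assumptions

Primes distinguish our assumptions from those of [2].

*(1) The Model Assumptions.*

$A_1'$. The set $\Delta$ is compact, $f^X$ is of class $C^2$ on a neighborhood of $\Delta$, and $\beta=\inf_\Delta f^X>0$.

$A_2'$. On $(0,\infty)\times\mathbb R$, the density $g$ is bounded and continuous, and $\partial_t^2g$ and $\partial_x^2g$ exist and are bounded.

$A_3'$. There is $\eta>0$ such that $1-L(\tau_x|x)\ge\eta$ for all $x\in\Delta$.

*(2) The Kernel Assumption.*

$K'$. Each of $K$ and $N$ has bounded variation, integral one, and first moment zero. Both vanish outside $[-M,M]$ for some $M\ge1$. They may take negative values.

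*(3) The Bandwidth Hypothesis.*

$H'$. We have $h\to0$ and $nh^2/\log n\to\infty$.

*Remark 1.* These conditions follow from $A_1$–$A_4$, $K_1$, $K_2$, $H_1$, and $H_3$ of [2]. We do not use $A_5$, $K_3$, $H_2$, or the monotonicity of $h_n$. We also drop the clause of $A_1$ that confines $X$ itself to $\Delta$. By continuity, that clause would make $g$ vanish at the endpoints of $\Delta$, contrary to $\beta>0$.

#### 2.1.2. Strong Consistency

Set

$$\varepsilon_n=\left(\frac{\log n}n\right)^{1/2},\qquad a_n=\frac{\varepsilon_n}{\sqrt h}+h^2,\qquad r_n=\frac{\varepsilon_n}h+h^2.$$

By $H'$, for large $n$ we have $\varepsilon_n\le h\le1$ and $\varepsilon_n\le a_n\le r_n$. The two propositions below treat the numerator and the denominator of $e_n$, and the theorem combines them.

**Proposition 2.** *Under $A_1'$–$A_3'$, $K'$, and $H'$, almost surely and uniformly on $D$,*

$$f_n(t|x)-f(t|x)=O\left(r_n+1_{\{t\le Mh\}}\right).$$

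*The indicator can be omitted if $A_2'$ holds on all of $\mathbb R^2$.*

**Proposition 3.** *Under the same assumptions, almost surely,*

$$\sup_D|H_n-H|=O(a_n).$$

**Theorem 4.** *Under $A_1'$–$A_3'$, $K'$, and $H'$, the following statements hold almost surely.*

*(i) Uniformly over all points of $D$ at which $e$ and $e_n$ are defined,*

$$F\,F_n\,(e_n-e)=O(r_n).$$

*(ii) Let $D_0$ be any subset of $D$ with $\inf_{D_0}H>0$. Then $e_n$ is defined on $D_0$ for large $n$, and*

$$\sup_{(t,x)\in D_0}|e_n(t|x)-e(t|x)|=O\left(\left(\frac{\log n}{nh^2}\right)^{1/2}\right)+O(h^2).\tag{6}$$

*The same bound holds for $\bar G_ne_n-e^\star$, where $e^\star(t|x)=\bar G(t)e(t|x)$.*

*Remark 5.* Part (ii) is Theorem 6 of [2], with the same rate and with the range and target corrected.

(a) *The rate.* The bound in [2] contains two further terms, $(|\log h|/nh)^{1/2}$ and $(\log n/nh)^{3/4}$. Under $H'$, eventually $|\log h|\le\log n$ and $\log n/nh\le1$. Both terms are then at most $\varepsilon_n/h$, so the rates agree.

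(b) *The range.* Assumption $A_6$ of [2] requires $H$ to be positive on the set over which the supremum is taken, and display (64) there uses a positive lower bound. This is our condition on $D_0$. For compact $D_0$ it is the same as strict positivity, since $H$ is continuous. The printed range, however, contains $t=0$, where $H=0$, so $A_6$ cannot hold literally. Section 2.2 shows that assuming positivity only for $t>0$ makes the conclusion false. Part (i) gives a bound that needs no lower bound on $H$.

(c) *The target.* Formula (38) of [2] has $f^\star$ in its numerator. This symbol is defined there as the subdensity $\bar Gf$, but is later called the conditional density and estimated by (4), whose weights remove the factor $\bar G$. If $f^\star$ means $f$, the assertion is (6). If it means $\bar Gf$, the target is $e^\star$, and (6) gives $e_n-e^\star\to Ge$, which is generally nonzero. That target is estimated at the stated rate by $\bar G_ne_n$.

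#### 2.1.3. Auxiliary Lemmas and Proofs of Results

Let $P$ denote the law of $(X,Y,\delta)$ and $P_n$ the empirical law, and write $P[\cdot]$ and $P_n[\cdot]$ for the corresponding integrals. A *box* is a set $B=J_1\times J_2\times A$, where $J_1,J_2$ are arbitrary intervals and $A\subset\{0,1\}$.

For a function $v$ on an interval $J$, let $\|v\|_J$ be the sum of $\sup_J|v|$ and the total variation of $v$ on $J$. This norm satisfies $\|vw\|_J\le\|v\|_J\|w\|_J$.

We use Bernstein's inequality in the following form (see Boucheron et al. [13], Chapter 2): for a fixed measurable set $B$ and $s>0$,

$$\Pr\left(|P_n(B)-P(B)|>\sqrt{2sP(B)/n}+s/n\right)\le2\exp(-s).\tag{7}$$

**Lemma 6.** *There is an absolute constant $c$ such that, almost surely, for all large $n$,*

$$\big|(P_n-P)[u(X)v(Y)1_B]\big|\le c\,\|u\|_{J_1}\|v\|_{J_2}\left(\varepsilon_n\sqrt{P(B)}+\varepsilon_n^2\right)\tag{8}$$

*simultaneously for all boxes $B=J_1\times J_2\times A$ and all functions $u$ on $J_1$ and $v$ on $J_2$ of bounded variation.*

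*Proof.* First take $u=v=1$. Since $X$ and $Y$ have no atoms, each of their axes can be cut into $n$ intervals of marginal probability $1/n$. There are at most $3n^4$ nonempty boxes whose sides are unions of these intervals. Apply (7) to each with $s=6\log n$. The total failure probability is at most $6n^{-2}$, so the Borel–Cantelli lemma gives (8) for these grid boxes. Any box $B$ lies between two grid boxes, $B^-\subset B\subset B^+$, with $P(B^+\setminus B^-)\le4/n$ and $B^-$ possibly empty. Hence

$$|(P_n-P)(B)|\le\max_\pm|(P_n-P)(B^\pm)|+4/n.$$

Since $P(B^\pm)\le P(B)+4/n$ and $1/n\le\varepsilon_n^2$, the bound extends to all boxes with a larger constant.

For general $u$, let $V(z)$ be its variation on $J_1\cap(-\infty,z]$. The functions $u_1=\sup|u|+V$ and $u_2=u_1-u$ are nondecreasing, with values in $[0,2\|u\|_{J_1}]$. Therefore

$$u=\int_0^{2\|u\|_{J_1}}\left(1_{\{u_1>s\}}-1_{\{u_2>s\}}\right)ds,$$

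and each level set is a subinterval of $J_1$. Doing the same for $v$ writes $u(X)v(Y)1_B$ as a signed mixture of indicators of boxes contained in $B$, with total mass at most $16\|u\|_{J_1}\|v\|_{J_2}$. Integrating the bound for boxes proves (8). □

The rest of the argument is deterministic. We fix a sample path on which Lemma 6 holds and the $Y_i$ are positive and distinct, and we take $n$ large. In particular, $v$ may depend on the sample. The assumptions of Section 2.1.1 are in force, and the constants in $O(\cdot)$ depend only on the model and the kernels.

We record two facts from calculus. First, $D$ is bounded, and there is a number $b$ with

$$b>\tau:=\sup_\Delta\tau_x,\qquad S(b)>0.\tag{9}$$

Indeed, (1) shows that $R$ is jointly continuous for $x$ near $\Delta$, and $R\ge\beta\eta$ on $D$. By Dini's theorem, $R(t,\cdot)\downarrow0$ uniformly on $\Delta$ as $t\to\infty$, so $\tau<\infty$. The closure of $D$ contains a point $(\tau,x_*)$, and $R$ is positive near that point. Since $S(b)=\int R(b,x)\,dx$, we obtain (9).

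Second, Taylor's formula and $K'$ give

$$\int K_h(x-z)\varphi(z)\,dz=\varphi(x)+O\Big(h^2\sup_{|z-x|\le Mh}|\varphi''(z)|\Big)\tag{10}$$

for twice differentiable $\varphi$, and likewise for $N_h$.

**Lemma 7.** *Uniformly for $x\in\Delta$ and $0\le t\le\tau$,*

$$R_n(t,x)=R(t,x)+O(a_n),\qquad\|R_n(\cdot,x)\|_{[0,\tau]}=O(1).\tag{11}$$

*Moreover, uniformly over $x\in\Delta$, numbers $\ell\ge h$, intervals $J$ of length at most $\ell$, and functions $v$ of bounded variation on $J$,*

$$\frac1n\sum_{i:\,Y_i\in J}K_h(x-X_i)\,\delta_i\,v(Y_i)=\int_Jv(y)\bar G(y)g(y,x)\,dy+O\left(\|v\|_J\big(\varepsilon_n\sqrt{\ell/h}+\ell h^2\big)\right).\tag{12}$$

*Proof.* In Lemma 6 take $J_1=[x-Mh,x+Mh]$ and $u=K_h(x-\cdot)$, so that $\|u\|_{J_1}=O(1/h)$.

The box $J_1\times(t,\infty)\times\{0,1\}$ has probability $O(h)$. Hence

$$R_n(t,x)=\int K_h(x-z)R(t,z)\,dz+O(\varepsilon_n/\sqrt h).$$

The integral equals $R(t,x)+O(h^2)$, by (10) applied to $f^X$ and $g(y,\cdot)$ in (1). Also, Lemma 6 gives $P_n(X\in J_1)=O(h)$. Thus $n^{-1}\sum_i|K_h(x-X_i)|=O(1)$, and this sum bounds both the supremum and the variation of $R_n(\cdot,x)$.

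The box $J_1\times J\times\{1\}$ has probability $O(h\ell)$, and $\varepsilon_n\le\sqrt{h\ell}$. On $\{\delta=1\}$, the pair $(Y,X)$ has subdensity $\bar G(y)g(y,z)$. The left side of (12) therefore equals

$$\int_Jv(y)\bar G(y)\int K_h(x-z)g(y,z)\,dz\,dy+O\left(\|v\|_J\,\varepsilon_n\sqrt{\ell/h}\right).$$

Apply (10) to the inner integral. □

**Lemma 8.** *Uniformly for $t\le b$, we have $\bar G(t)/\bar G_n(t)=1+O(\varepsilon_n)$.*

*Proof.* For $t<0$ both functions equal one. Lemma 6 gives $S_n=S+O(\varepsilon_n)$, so $S_n\ge S(b)/2$ on $[0,b]$. On this interval the function

$$v=n\log\left(1+\frac1{nS_n}\right)=\frac1{S_n}+O(1/n)=\frac1S+O(\varepsilon_n)$$

is monotone and bounded, so its norm is $O(1)$. Taking logarithms in (2) and applying Lemma 6, we find

$$-\log\bar G_n(t)=P_n\big[v(Y)1_{\{Y\le t,\,\delta=0\}}\big]=\int_0^t\frac{P(T>y)}{S(y)}\,dG(y)+O(\varepsilon_n).$$

The integral is $\int_0^tdG/\bar G=-\log\bar G(t)$, because $G$ is continuous. □

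*Proof of Proposition 2.* In (12) take

$$J=[t-Mh,t+Mh],\qquad\ell=2Mh,\qquad v=N_h(t-\cdot)/\bar G_n.$$

By (9), $J\subset(-\infty,b]$. On that half-line $1/\bar G_n$ is monotone, and it is bounded by Lemma 8 and $\bar G(b)\ge S(b)>0$. Thus $\|v\|_J=O(1/h)$, and the error in (12) is $O(r_n)$. Using Lemma 8 once more,

$$R_n(0,x)f_n(t|x)=\int_JN_h(t-y)\frac{\bar G(y)}{\bar G_n(y)}g(y,x)\,dy+O(r_n)=\int_JN_h(t-y)g(y,x)\,dy+O(r_n).$$

The last integral is always $O(1)$. By (10), it equals $g(t,x)+O(h^2)$ if $t>Mh$, and for every $t$ if $A_2'$ holds on $\mathbb R^2$. Now divide by $R_n(0,x)=f^X(x)+O(a_n)$ and use $f^X\ge\beta$. □

*Proof of Proposition 3.* In (12) take

$$J=[0,t],\qquad\ell=b,\qquad v=1/R_n(\cdot,x).$$

Since $R\ge\beta\eta$ on $D$, (11) gives $R_n(\cdot,x)\ge\beta\eta/2$ on $J$. The reciprocal is Lipschitz on $[\beta\eta/2,\infty)$, so (11) also gives $\|v\|_J=O(1)$ and $v=1/R(\cdot,x)+O(a_n)$. Consequently,

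$$H_n(t|x)=\int_0^t\frac{\bar G(y)g(y,x)}{R(y,x)}\,dy+O(a_n)=\int_0^t\frac{f(y|x)}{1-F(y|x)}\,dy+O(a_n)=H(t|x)+O(a_n).\qquad\square$$

*Proof of Theorem 4.* Since $H\ge0$, Proposition 3 gives $F_n-F=O(a_n)$ on $D$. Wherever $e$ and $e_n$ are defined,

$$F\,F_n\,(e_n-e)=tF\,(f_n-f)+tf\,(F-F_n).$$

On $D$, both $t$ and $f$ are bounded, so the second term is $O(a_n)$. For $t>Mh$, the first term is $O(r_n)$ by Proposition 2. For $t\le Mh$ it is $O(h^2)$, since $f_n-f=O(1)$ and $tF\le t^2\sup_Df$. This proves (i).

On $D_0$, the function $F$ is bounded away from zero, and hence so is $F_n$ for large $n$. Dividing by $FF_n$ proves (6), with a constant that also depends on $\inf_{D_0}H$. Finally,

$$\bar G_ne_n-e^\star=\bar G_n(e_n-e)+(\bar G_n-\bar G)e=O(r_n)$$

by Lemma 8, because $e$ is bounded on $D_0$. □

### 2.2. Behavior of the Estimator near the Origin

This subsection is not part of the proof. It shows that the lower bound on $H$ cannot be removed from (6), even if the supremum is restricted to points where $e_n$ is defined.

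Let $X$, $T$, and $C$ be independent, with $X$ standard normal, $C$ standard exponential, and $T$ of Gamma density $t^4\exp(-t)/24$. Take $\Delta=[-1,1]$, $\tau_x=1$, and $K=\frac12 1_{[-1,1]}$. Let $N$ be a compactly supported centered $C^2$ density, and let $h$ satisfy $H'$. All our assumptions hold, $g$ is of class $C^3$ on $\mathbb R^2$, and $H(t|x)>0$ for every $t>0$. Moreover, $e(t|0)\to5$ as $t\downarrow0$.

Work at $x=0$, and let $y_1<y_2$ be the first two uncensored times among the observations with $|X_i|\le h$. For $t<y_1$ we have $F_n(t|0)=0$, so $e_n$ is undefined there. We claim that, almost surely,

$$\liminf_{n\to\infty}\ \sup_{y_1\le t\le1}|e_n(t|0)-e(t|0)|\ge\frac53.\tag{13}$$

A jump of $H_n(\cdot|0)$ at a point $y\le1$ has size $1/(2nhR_n(y,0))$, which tends to zero uniformly by (11). On the other hand, $H_n(t|0)\to H(t|0)>0$ for each fixed $t\in(0,1]$. The number of jumps in $[0,t]$ therefore tends to infinity, and so $y_2\to0$.

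By (11), the first two jumps are then both asymptotic to $1/(2nhf^X(0))$. Hence $F_n(y_2|0)/F_n(y_2-|0)\to2$. Since $f_n(\cdot|0)$ is continuous,

$$e_n(y_2-|0)=(2+o(1))\,e_n(y_2|0),\qquad\text{while}\qquad e(y_2|0)\to5.$$

Any finite subsequential limit $d$ of the supremum in (13) must thus satisfy $2(5-d)\le5+d$. This proves (13). The same argument applies with $e^\star$ as the target, since $\bar G(t)\to1$ as $t\downarrow0$.

## 3. Conclusion

Under the assumptions of Section 2.1.1, the kernel estimator of [2] converges almost surely to the conditional elasticity at the rate stated there, uniformly on every part of $D$ where the cumulative hazard is bounded away from zero. The proof uses one bound for boxes, extends it to functions of bounded variation, and substitutes three functions built from the sample. Without the lower bound on the hazard, the weighted estimate of Theorem 4(i) still holds, but unweighted uniform consistency can fail.
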